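\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\title{\bf An Exact Isaacs Condition for Zero-Sum Stochastic Differential Games with Constant Delays in the Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study zero-sum stochastic differential games whose drift, diffusion and running cost depend on the path of the state and on the controls of both players, at the present time and at finitely many constant delays. The action sets are compact, and the coefficients are bounded, continuous and Lipschitz in the state. No convexity or nondegeneracy is assumed, and the delays may be incommensurate. The classical Isaacs condition does not give such a game a value. We find the condition that replaces it: a backward recursion of static games over finite sets of times must have a saddle point at every stage. All games with a prescribed family of Hamiltonians have a value, in nonanticipative strategies with delay, if and only if the family satisfies this condition. For pairwise interactions, it says that no chain of interactions through the future joins the present actions of the two players. The answer can therefore depend on arithmetic relations among the delays. Without any Isaacs condition, the mixed values of the discrete-time games converge when every delay is asymptotically an integer multiple of the time step, and this restriction on the step cannot be dropped.

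\vspace{2mm}

\noindent{\bf Keywords:}\quad Stochastic differential game; delayed control; Isaacs condition; existence of the value; Young measure; viscosity solution

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 91A15, 49N70, 93E20, 34K50, 49L25

\section{Introduction}

The first question about a zero-sum differential game is whether it has a value. For systems without memory, the answer is given by the Isaacs condition: the Hamiltonian should have a saddle point in the actions of the two players. Elliott and Kalton \cite{EK72} proved that this is sufficient for deterministic games, and Fleming and Souganidis \cite{FS89} proved it for stochastic games with controlled diffusion (see also \cite{BL08}). When the condition fails, Buckdahn, Li and Quincampoix \cite{BLQ14} showed that the mixed values of discrete-time games still converge, along every sequence of partitions with vanishing mesh.

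Many systems respond to a control only after a lag. For one controller, maximum principles with delay go back to \O ksendal and Sulem \cite{OS00} and Chen and Wu \cite{CW10}. Meng and Shi \cite{MS19} considered a nonconvex control domain, with a diffusion that depends jointly on $u(t)$ and $u(t-\delta)$. Under a vanishing condition on an auxiliary adjoint process, they obtained a maximum condition for the sum of two Hamiltonians, one at time $t$ and one at time $t+\delta$. The vanishing condition has since been removed; see \cite{MSWZ}, and also \cite{GM,Li26}. Meng and Shi end their paper by proposing differential games with delay as a next step.

For games, memory in the \emph{state} has been studied extensively; see Pham and Zhang \cite{PZ14}, Zhang \cite{Z17}, Possama\"i, Touzi and Zhang \cite{PTZ20}, and Gomoyunov \cite{G26}. Less is known about memory in the \emph{controls}. Deterministic games with such an aftereffect go back to Osipov and Pimenov \cite{OP78}. In the stochastic case there are maximum principles and linear-quadratic solutions \cite{CY15,CFMS18}, a verification theorem \cite{S19}, and an existence result that is conditional on uniqueness for a path-dependent Isaacs equation \cite{M22}. We know of no general existence theorem for the value when the present and delayed controls of both players interact nonlinearly. One obstacle is that the position of the game contains the recent controls. These are only measurable functions, and the dynamics evaluate them at single points.

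A second obstacle is that the expected theorem is false. Consider the game with actions $\pm1$, no state, and cost
\begin{equation}\label{intro}
 \int_0^Tu(t)\big[v(t-\delta)-u(t-\delta)\big]dt .
\end{equation}
The present action $v(t)$ does not appear, so the Isaacs condition holds trivially. The two-term Hamiltonian of \cite{MS19} also always has a saddle point. Yet the game can fail to have a value for $T>\delta$ (Section 6). The minimizer's later move couples the two actions that were chosen simultaneously $\delta$ units earlier.

In this paper we determine when a value exists. We work throughout with finitely many constant delays, compact action sets, and bounded continuous coefficients that are Lipschitz in the path of the state. The results are the following.

$\bullet$ We introduce an \emph{iterated Isaacs condition}, which involves only static games (Definition \ref{defI}). All games with a prescribed family of Hamiltonians have a value if and only if the family satisfies it (Theorem \ref{main}). The diffusion may be controlled and degenerate, and the delays may be incommensurate. Without delayed controls the condition is the classical one. For a fixed system whose coefficients depend only on the controls and whose state has an uncontrolled Brownian component, the condition is equivalent to the existence of a value for all costs of the path and all initial data (Theorem \ref{fixed}).

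$\bullet$ The condition can be made explicit. For one delay it is a recursion of $\lceil T/\delta\rceil$ stages (Proposition \ref{one}). For a prescribed pattern of pairwise interactions, it holds exactly when no chain of interactions through later times joins $u(t)$ to $v(t)$ (Theorem \ref{graph}). In one example with three delays and a long horizon, it holds exactly when $\delta_3\notin\Z\delta_1+\Z\delta_2$.

$\bullet$ Without any Isaacs condition, the mixed values of the games with time step $\Delta$ converge, provided that $\Delta\to0$ and each ratio $\delta_k/\Delta$ approaches the integers. If the horizon exceeds the delays, every other sequence of steps fails to approximate the value of some game (Theorem \ref{discrete}). This contrasts with the undelayed result of \cite{BLQ14}.

The proof uses no infinite-dimensional Isaacs equation. After discarding a small set of times, we cut the time axis into short slots that the delays translate exactly onto one another. The past actions are then described by their joint Young measure over all slots, an idea familiar from the relaxation of delayed controls \cite{WZ92}. The main new step is to show that the value is \emph{monotone} in this measure, for an order generated by the static games. Monotonicity confines the generalized gradient of the value to a cone on which the upper and lower Hamiltonians agree, so no differentiability is needed.

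Section 2 collects three tools. Section 3 formulates the game and the condition, and reduces the game to finitely many slots. The main theorems are proved in Section 4. Section 5 gives explicit forms of the condition, Section 6 contains examples, and Section 7 discusses what remains open.

\section{Preliminaries}

We fix a horizon $T>0$ and delays $0=\delta_0<\delta_1<\dots<\delta_r=\delta$. The letter $C$ denotes a constant that may vary.

A \emph{skeleton} is a finite set $\Sigma\subset(-\delta,0)\cup(0,T)$. A point $\tau\in\Sigma$ is \emph{complete} if $\tau>0$ and $\tau-\delta_k\in\Sigma$ for all $k$. The first lemma is of Rokhlin type (compare \cite{OW87}). Its first step is the region-growing argument of \cite{A85}.

\begin{mylem}\label{rokhlin}
For every $\varepsilon>0$ there are a skeleton $\Sigma$ and $\kappa\in(0,\varepsilon]$ with the following properties. The intervals $[\tau,\tau+\kappa]$, $\tau\in\Sigma$, are pairwise disjoint and lie in $(-\delta,0)\cup(0,T)$. Those with $\tau$ complete have total length at least $T-\varepsilon$.
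\end{mylem}

\begin{proof}
Call a finite union of intervals $[a,b)$ elementary. Join two points of $[-\delta,T)$ by an edge if their distance is one of $\delta_1,\dots,\delta_r$. Fix $\theta\in(0,1/2)$ and an integer $n_0$ with $(1+\theta)^{n_0}>(2n_0+1)^r$. Cut $[-\delta,T)$ into finitely many half-open intervals, each shorter than every nonzero number $|\sum_kn_k\delta_k|$ with integers $|n_k|\le2n_0+1$.

We treat these intervals in turn, keeping a remaining set $R$ that is initially $[-\delta,T)$. Suppose the current interval $I$ meets $R$. Let $E_j$ be the set of points reached from $I\cap R$ by a path in $R$ with at most $j$ edges. It is elementary, and $|E_j|\le(2j+1)^r|E_0|$. Hence $|E_{j+1}|\le(1+\theta)|E_j|$ for some $j<n_0$. Call this $E_j$ a cluster, discard $E_{j+1}\setminus E_j$, and remove $E_{j+1}$ from $R$.

At the end $R$ is empty, and the discarded set $Z$ is elementary with $|Z|\le\theta(T+\delta)$. No edge joins two different clusters. A point of the cluster grown from $I$ has the form $t_0+\sum_kn_k\delta_k$ with $t_0\in I$ and $|n_k|\le n_0$. As $I$ is short, $t_0$ is unique and is the same for adjacent points. So the graph has finite components on the complement of $Z$.

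Let $D=\{t\in[0,T):t-\delta_k\notin Z\text{ for }0\le k\le r\}$. This set is elementary and $|D|\ge T-(r+1)|Z|$. Keep only the edges $\{t,t-\delta_k\}$ with $t\in D$, so that all components are finite. Let $\Pi_0$ consist of $-\delta$, $0$, $T$ and all points $c-\delta_k$, where $0\le k\le r$ and $c$ is an endpoint of a maximal interval of $D$. Let $\Pi$ be the finite set obtained by adding to $\Pi_0$ the components of its points.

Let $[a,b)\subset D$ be an interval of the partition $\Pi$. Then $a-\delta_k\in\Pi$. Also $b-\delta_k\in\Pi$, since $b$ either lies in $D$ or is an endpoint of a maximal interval of $D$. A point of $\Pi$ strictly between these two would give a point of $\Pi$ in $(a,b)$. Thus $[a,b)-\delta_k$ is again an interval of the partition.

Finally take a small $\kappa'>0$ and put $\kappa=(1-2\theta)\kappa'$. Let $\Sigma$ consist of the points $a+(j+\theta)\kappa'$, where $[a,b)$ is any interval of the partition and $0\le j<\lfloor(b-a)/\kappa'\rfloor$. The points of $\Sigma\cap D$ are complete, and their intervals have total length at least $(1-2\theta)(|D|-\kappa'\#\Pi)$. Choose first $\theta$ and then $\kappa'$ small.
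\end{proof}

Next let $\mathbf S$ be a compact metric space. Write $\mathcal Y(\mathbf S)$ for the set of probability measures $m=m_s(da)ds$ on $[0,1]\times\mathbf S$ whose first marginal is Lebesgue measure. It is compact and metrizable in the weak topology. A measurable function $\omega:[0,1]\to\mathbf S$ is identified with the measure on its graph. By the chattering lemma \cite{W72}, given integers $M_N\to\infty$, every $m$ is a limit of functions $\omega_N$ that are constant on each of $M_N$ equal subintervals.

Let $\mathcal C\subset C(\mathbf S)$ be a closed convex cone that contains the constants. A \emph{$\mathcal C$-test function} is a continuous function $\psi(s,a)$, Lipschitz in $s$ uniformly in $a$, with $\psi(s,\cdot)\in\mathcal C$ for every $s$. We write $m\preceq\tilde m$ if $\langle m,\psi\rangle\le\langle\tilde m,\psi\rangle$ for all such $\psi$. A function of $m$ is \emph{$\mathcal C$-monotone} if it is nondecreasing for $\preceq$. If $\mathcal C=C(\mathbf S)$, then $\preceq$ is equality and every function is $\mathcal C$-monotone. The next lemma is a form of Nachbin's approximation theorem \cite{N65}.

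\begin{mylem}\label{cyl}
Let $\mathbf K\subset\R^n$ be a closed ball and $\pr$ the projection onto it. Let $\Phi\in C(\mathbf K\times\mathcal Y(\mathbf S))$ be $\mathcal C$-monotone in its second variable. Then $\Phi(\pr x,m)$ is a uniform limit of functions
\[
 g\big(x,\langle m,\psi_1\rangle,\dots,\langle m,\psi_D\rangle\big),
\]
where the $\psi_j$ are $\mathcal C$-test functions and $g(x,y)$ is bounded, Lipschitz, and nondecreasing in each $y_j$.
\end{mylem}

\begin{proof}
Consider the functions $c(x)+\langle m,\psi\rangle$ with $c$ affine and $\psi$ a $\mathcal C$-test function. Given two points $(x,m)$ and $(\tilde x,\tilde m)$, one of these functions agrees with $\Phi$ at both. Indeed, $c$ alone suffices if $x\ne\tilde x$ or if the two values are equal. Otherwise we may assume $\Phi(x,m)>\Phi(x,\tilde m)$. Then $m\not\preceq\tilde m$, so $\langle m,\psi\rangle>\langle\tilde m,\psi\rangle$ for some $\psi$, and we use a positive multiple of $\psi$ and a constant. By the lattice version of the Stone--Weierstrass theorem, $\Phi$ is a uniform limit of finite maxima of finite minima of such functions. Compose with $\pr$ and truncate at $\pm\|\Phi\|_\infty$.
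\end{proof}

The last tool compares monotone schemes whose Hamiltonians converge only weakly in time. A \emph{symbol} is a real function $f(s,p,P)$ of $s\in[0,1]$, $p\in\R^D$ and a symmetric matrix $P$, which is measurable in $s$, nondecreasing in $P$, $C$-Lipschitz in $(p,P)$, and satisfies $|f(s,0,0)|\le C$.

A \emph{scheme with limit $f$}, where $f$ is a symbol, consists of integers $M_N\to\infty$, grid points $s_j=j/M_N$, symbols $f_N$ with a common constant, and maps $\mathcal T^N_j$, $0\le j<M_N$, of the bounded Lipschitz functions on $\R^D$ into themselves, such that:

\textbf{(H1)} each $\mathcal T^N_j$ preserves order, and commutes with translations and with the addition of constants;

\textbf{(H2)} for all $\phi\in C_b^3(\R^D)$ and $z\in\R^D$,
\[
 \Big|\mathcal T^N_j\phi(z)-\phi(z)-\int_{s_j}^{s_{j+1}}f_N(s,D\phi(z),D^2\phi(z))ds\Big|\le C\|\phi\|_{C^3}M_N^{-3/2};
\]

\textbf{(H3)} $\int_0^sf_N(s',p,P)ds'\to\int_0^sf(s',p,P)ds'$ for all $s,p,P$.

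We put $\mathcal T^N=\mathcal T^N_0\cdots\mathcal T^N_{M_N-1}$. The proof below combines the method of Barles and Souganidis \cite{BS91} with the treatment of measurable time dependence by Ishii \cite{I85} and of weak convergence in time by Barles \cite{B06}.

\begin{mylem}\label{comp}
Let $g$ be bounded, Lipschitz, and nondecreasing in the coordinates with indices in a set $\mathcal I$. Let $\mathcal T$ and $\tilde{\mathcal T}$ be schemes with limits $f$ and $\tilde f$. Suppose that, for almost every $s$, $f(s,p,P)\le\tilde f(s,p,P)$ whenever $p_k\ge0$ for all $k\in\mathcal I$. Then
\[
 \limsup_{N\to\infty}\mathcal T^Ng(z)\le\liminf_{N\to\infty}\tilde{\mathcal T}^Ng(z),\qquad z\in\R^D.
\]
In particular $\mathcal T^Ng(z)$ converges, and its limit depends on the scheme only through $f$.
\end{mylem}

\begin{proof}
\emph{Step 1: compactness.} Put $Y_N(s_j,\cdot)=\mathcal T^N_j\cdots\mathcal T^N_{M_N-1}g$. By (H1) the operators are nonexpansive in the supremum norm, and $Y_N(s_j,\cdot)$ inherits the Lipschitz constant $L_g$ and the monotonicity of $g$. By (H2) with $\phi=0$, the $Y_N$ are uniformly bounded.

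Let $s_i<s_j$, and let $\phi$ be a mollification of $Y_N(s_j,\cdot)$ at the scale $\rho=\sqrt{s_j-s_i}$. Then $\|\phi\|_{C^2}\le C/\rho$ and $\|\phi\|_{C^3}\le C/\rho^2$. Since $M_N^{-1/2}\le\rho$, (H2) gives $\|\mathcal T^N_k\phi-\phi\|_\infty\le C/(\rho M_N)$. Summing over $i\le k<j$ yields
\[
 \|Y_N(s_i,\cdot)-Y_N(s_j,\cdot)\|_\infty\le C\sqrt{s_j-s_i}.
\]
Take subsequences that realize the upper and lower limits in the statement. Along further subsequences, $Y_N\to Y$ and $\tilde Y_N\to\tilde Y$ locally uniformly. The limits are bounded and continuous, and equal $g$ at $s=1$. It suffices to prove $Y\le\tilde Y$.

\emph{Step 2: viscosity inequalities.} Let $e\ge0$ be a bounded measurable function of $s$. Define
\[
 E(s)=\int_s^1e,\qquad f^*(s_0,p,P)=\operatorname*{ess\,lim\,sup}_{s\to s_0}\big[f(s,p,P)-e(s)\big].
\]
Suppose that $\phi$ is smooth and $Y-E-\phi$ has a local maximum at $(s_0,z_0)$ with $0<s_0<1$. Let $p_0$ and $P_0$ be the spatial gradient and Hessian of $\phi$ there. We claim that
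\begin{equation}\label{sub}
 \partial_s\phi(s_0,z_0)+f^*(s_0,p_0,P_0)\ge0.
\end{equation}
We may assume that the maximum is strict and global, and that $\phi$ is a large constant outside a compact set. By (H3), the equi-Lipschitz functions $R_N(s)=\int_s^1(f_N-f)(s',p_0,P_0)ds'$ tend to zero uniformly. Hence $Y_N-E-R_N-\phi$ has maximum points $(s_j,z_N)$ on the time grid that tend to $(s_0,z_0)$. Apply $\mathcal T^N_j$ to the resulting upper bound for $Y_N(s_{j+1},\cdot)$. This gives
\begin{align*}
 0&\le\mathcal T^N_j\phi(s_{j+1},\cdot)(z_N)-\phi(s_j,z_N)-\int_{s_j}^{s_{j+1}}\big[e(s)+(f_N-f)(s,p_0,P_0)\big]ds\\
 &=\int_{s_j}^{s_{j+1}}\big[\partial_s\phi(s_0,z_0)+f(s,p_0,P_0)-e(s)\big]ds+o(1/M_N),
\end{align*}
which proves (\ref{sub}). In the same way, at a local minimum of $\tilde Y+E-\phi$ we have $\partial_s\phi+\tilde f_*\le0$, where $\tilde f_*$ is the essential lower limit of $\tilde f+e$. Since $f^*$ and $-\tilde f_*$ are upper semicontinuous, both inequalities extend to the closures of the parabolic semijets.

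\emph{Step 3: comparison.} Suppose that $(Y-\tilde Y)(\bar s,\bar z)=5c>0$ with $0<\bar s<1$. Put $\zeta(z)=\sqrt{1+|z|^2}$. Choose $\mu,\theta>0$ with $\mu(1+1/\bar s)\le c$ and $\theta L_g^2/2\le c$, and then $\nu\in(0,1]$ so small that $\nu\zeta(\bar z)\le c$ and $2C\nu<\mu$. Here $C$ is the Lipschitz constant of $f$.

Put $R=L_g+3/\theta+1$. Extend $f$ and $\tilde f$ by zero in $s$, and mollify them in $s$ with the same kernel to obtain $f^\circ$ and $\tilde f^\circ$. Let
\[
 e(s)=\sup_{|p|,\|P\|\le R}\big(|f-f^\circ|+|\tilde f-\tilde f^\circ|\big)(s,p,P).
\]
For a narrow kernel, $2E(0)\le c$. Moreover $f^*\le f^\circ$ and $\tilde f_*\ge\tilde f^\circ$ when $|p|,\|P\|\le R$. The function
\[
 (Y-E)(s,z)-\nu\zeta(z)-(\tilde Y+E)(s,z')-\frac{|z-z'|^2}{2\theta}-\mu(1-s)-\frac\mu s
\]
is at least $2c$ at $(\bar s,\bar z,\bar z)$ and at most $c$ when $s=1$. It therefore attains its maximum at some $(\hat s,\hat z,\hat z')$ with $0<\hat s<1$.

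Put $p=(\hat z-\hat z')/\theta$. This vector is a subgradient of $\tilde Y(\hat s,\cdot)$, so $|p|\le L_g$ and $p_k\ge0$ for $k\in\mathcal I$. We apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL92}, with time reversed. Its hypothesis, a one-sided bound on the time component of semijets with bounded spatial components, holds by Step 2. It yields
\[
 (a,p,P)\in\overline{\mathcal P}^{2,+}(Y-E-\nu\zeta)(\hat s,\hat z),\qquad(a',p,P')\in\overline{\mathcal P}^{2,-}(\tilde Y+E)(\hat s,\hat z'),
\]
with $a'-a=\mu+\mu/\hat s^2$, $P\le P'$ and $\|P\|,\|P'\|\le3/\theta$. Consequently
\[
 \mu\le f^\circ\big(\hat s,p+\nu D\zeta,P+\nu D^2\zeta\big)-\tilde f^\circ(\hat s,p,P')\le2C\nu,
\]
a contradiction. By continuity, $Y\le\tilde Y$ also at $s=0$.
\end{proof}

\section{Problem formulation and reduction to finitely many slots}

Let $B$ be the canonical $d$-dimensional Brownian motion, with augmented filtration $\{\mathcal F_t\}$. Let $\U$ and $\V$ be nonempty compact metric spaces, and put $\A=\U\times\V$. The sets $\mathcal U_{ad}$ and $\mathcal V_{ad}$ consist of the progressively measurable processes on $[0,T]$ with values in $\U$ and $\V$. For a pair of controls, write
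\[
 w(t)=(u(t),v(t)),\qquad\w(t)=\big(w(t),w(t-\delta_1),\dots,w(t-\delta_r)\big)\in\A^{r+1}.
\]
The state in $\R^n$ solves
\begin{equation}\label{sdde}
\left\{\begin{aligned}
 dX(t)&=b(t,X,\w(t))dt+\sigma(t,X,\w(t))dB(t),\quad t\in[0,T],\\
 X(t)&=\varphi(t),\ t\in[-\delta,0],\qquad w(t)=\eta(t),\ t\in[-\delta,0).
\end{aligned}\right.
\end{equation}
Player I chooses $u$ to minimize, and Player II chooses $v$ to maximize,
\begin{equation}\label{cost}
 J(u,v)=\E\Big[\int_0^Tl(t,X,\w(t))dt+h(X)\Big].
\end{equation}
Our standing assumption is the following.

\textbf{(A1)} (i) The functions $b,\sigma,l$ are bounded and continuous on $[0,T]\times C([-\delta,T];\R^n)\times\A^{r+1}$. For $\phi=b,\sigma,l$,
\[
 |\phi(t,x,\w)-\phi(t,x',\w)|\le C\sup_{-\delta\le s\le t}|x(s)-x'(s)|.
\]

(ii) The function $h$ is bounded and Lipschitz on $C([-\delta,T];\R^n)$.

(iii) The initial data are deterministic, $\varphi$ is continuous and $\eta$ is measurable.

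Under (A1), equation (\ref{sdde}) has a unique solution. Coefficients that depend on $(X(t),X(t-\delta))$, as in \cite{MS19}, are a special case.

We use nonanticipative strategies with delay, in the spirit of \cite{BCR04}. A \emph{strategy} for Player I is a map $\alpha:\mathcal V_{ad}\to\mathcal U_{ad}$ for which there is a partition $0=t_0<\dots<t_m=T$ with the following property. If $\Gamma\in\mathcal F_{t_j}$ and $v=v'$ a.e.\ on $[0,t_j]\times\Gamma$, then $\alpha(v)=\alpha(v')$ a.e.\ on $[0,t_{j+1}]\times\Gamma$. The player chooses the partition, and it need not be related to the delays. Strategies $\beta$ for Player II are defined symmetrically. Put
\[
 J^+=\inf_\alpha\sup_vJ(\alpha(v),v),\qquad J^-=\sup_\beta\inf_uJ(u,\beta(u)).
\]
Induction over a common refinement shows that any two strategies determine a unique pair with $u=\alpha(v)$ and $v=\beta(u)$. Hence $J^-\le J^+$. The game \emph{has a value} if $J^-=J^+$.

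For $\Delta>0$ we also consider the \emph{$\Delta$-game}, in which the controls are constant on the intervals $[j\Delta,(j+1)\Delta)$. At time $j\Delta$ the players draw their actions independently, from distributions that are Borel functions of the past of $B$ and of both controls. Its upper and lower values are denoted by $J^+_\Delta$ and $J^-_\Delta$. A sequence $\Delta_N\to0$ is \emph{resonant} if
\begin{equation}\label{res}
 \operatorname{dist}(\delta_k/\Delta_N,\Z)\to0,\qquad k=1,\dots,r.
\end{equation}
Such sequences always exist, by Dirichlet's approximation theorem.

The \emph{Hamiltonians} of the game are the functions
\begin{equation}\label{ham}
 \w\mapsto l(t,x,\w)+\langle p,b(t,x,\w)\rangle+\tfrac12\tr\big[P\sigma\sigma^\top(t,x,\w)\big],
\end{equation}
where $t$, $x$, $p$ and the symmetric matrix $P$ are arbitrary. Let $\mathcal E$ be a nonempty subset of $C(\A^{r+1})$. An \emph{$\mathcal E$-game} is a game satisfying (A1) whose Hamiltonians all have the form $\lambda H+c$, with $H\in\mathcal E$, $\lambda\ge0$ and $c\in\R$. Every game is an $\mathcal E$-game for the set of its own Hamiltonians.

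Let $\Sigma=\{\tau_1<\dots<\tau_q\}$ be a skeleton with $L$ negative points. An element of $\A^i$ lists one pair of actions for each of $\tau_1,\dots,\tau_i$. Let $H$ be a function on $\A^{r+1}$. If $\tau_i$ is complete, let $H^{[i]}$ be the function on $\A^i$ obtained by evaluating $H$ at the coordinates that belong to $\tau_i,\tau_i-\delta_1,\dots,\tau_i-\delta_r$. Otherwise put $H^{[i]}=0$. For $G\in C(\A^i)$ and $a\in\A^{i-1}$, write
\[
 \val^+G(a)=\min_u\max_vG(a,(u,v)),\qquad\val^-G(a)=\max_v\min_uG(a,(u,v)).
\]
The value $\val^0G(a)$ in mixed actions lies between these two. Let $\mathcal C_q$ be the set of constant functions on $\A^q$. For $i=q,\dots,L+1$, define
\begin{equation}\label{cones}
\begin{aligned}
 \mathcal G_i&=\big\{\lambda H^{[i]}+S:\ \lambda\ge0,\ H\in\mathcal E,\ S\in\mathcal C_i\big\},\\
 \mathcal C_{i-1}&=\text{the closed convex cone in }C(\A^{i-1})\text{ generated by }\{\val^+G:G\in\mathcal G_i\}.
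\end{aligned}
\end{equation}
Each $\mathcal C_i$ contains the constants.

\begin{mydef}\label{defI}
The family $\mathcal E$ satisfies the \emph{iterated Isaacs condition} {\rm(I)} on $[0,T]$ if $\val^+G=\val^-G$ for every skeleton, every $i>L$ and every $G\in\mathcal G_i$.
\end{mydef}

\begin{Remark}
The cone $\mathcal C_i$ contains the possible future costs of the actions taken so far. Convex combinations appear because the later Hamiltonians are random. If the members of $\mathcal E$ do not depend on delayed actions, every $\mathcal C_i$ consists of constants, and {\rm(I)} is the classical Isaacs condition.
\end{Remark}

We now construct a simpler game. Fix $\varepsilon\in(0,T)$ and take $\Sigma$ and $\kappa$ from Lemma \ref{rokhlin}. Call $[\tau_i,\tau_i+\kappa]$ the $i$th \emph{slot}. Let $\mathbf K$ be the closed ball of radius $1/\varepsilon$ around $x_L:=\varphi(0)$. A \emph{position} after slot $i\ge L$ is a pair $(\xi,\omega)$, where $\xi=(x_{L+1},\dots,x_i)\in\mathbf K^{i-L}$ and
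\[
 \omega(s)=\big(w(\tau_1+\kappa s),\dots,w(\tau_i+\kappa s)\big)\in\A^i,\qquad s\in[0,1].
\]
We call $\omega$ the \emph{pattern}. For $i=L$ it is determined by $\eta$, and we denote it by $\omega^\eta$. Let $\bar\xi$ be the path that equals $\varphi$ on $[-\delta,0]$, then interpolates linearly through the points $(\tau_j+\kappa,x_j)$, $L<j\le i$, and is constant afterwards.

Given $\xi$ after slot $i-1$, define the following functions on $\A^i$:
\[
 \hat b=\kappa\,b(\tau_i,\bar\xi,\cdot)^{[i]},\qquad\hat\sigma=\sqrt\kappa\,\sigma(\tau_i,\bar\xi,\cdot)^{[i]},\qquad\hat l=\kappa\,l(\tau_i,\bar\xi,\cdot)^{[i]}.
\]
Let $\hat B(s)=\kappa^{-1/2}(B(\tau_i+\kappa s)-B(\tau_i))$, and let $\omega'$ be the pattern after slot $i$. In the \emph{frozen game},
\begin{equation}\label{frozen}
 x_i=\pr\Big(x_{i-1}+\int_0^1\hat b(\omega'(s))ds+\int_0^1\hat\sigma(\omega'(s))d\hat B(s)\Big),
\end{equation}
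slot $i$ costs $\int_0^1\hat l(\omega'(s))ds$, and the terminal cost is $h(\bar\xi)$. Denote the expected total cost by $\hat J$. Actions outside the slots have no effect on it.

There is also a frozen version of the $\Delta_N$-game, for a resonant sequence. Let $[t]_N$ be a multiple of $\Delta_N$ nearest to $t$, and let $\Lambda=\sum_k\Z\delta_k$. Choose a representative $\tau^*$ in each class of $\Sigma$ modulo $\Lambda$. For $\tau$ in that class put $\tau^N=[\tau^*]_N+[\tau-\tau^*]_N$, and put $\kappa_N=[\kappa]_N$. By (\ref{res}), $t-[t]_N=o(\Delta_N)$ for each $t\in\Lambda$. So for large $N$,
\begin{equation}\label{round}
 \tau_i-\tau_j=\delta_k\quad\Longrightarrow\quad\tau_i^N-\tau_j^N=[\delta_k]_N.
\end{equation}
Define $\hat J_N$ as above, with the slots $[\tau_i^N,\tau_i^N+\kappa_N]$ and with $\kappa_N$ in the rescaling, but with the same arguments $(\tau_i,\bar\xi)$ in the coefficients. Replace $\eta$ by step functions on the grid $\Delta_N\Z$ that converge to $\eta$ in measure. All patterns are then constant on each of $M_N=\kappa_N/\Delta_N$ equal subintervals of $[0,1]$. The initial patterns $\omega^\eta_N$ converge to $\omega^\eta$ in measure.

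\begin{mylem}\label{freeze}
Let {\rm(A1)} hold. There are numbers $\gamma(\varepsilon)$, tending to zero with $\varepsilon$, such that $|J-\hat J|\le\gamma(\varepsilon)$ for all admissible controls. For a resonant sequence, $|J-\hat J_N|\le\gamma(\varepsilon)+o(1)$ as $N\to\infty$, uniformly over the strategies of the $\Delta_N$-game.
\end{mylem}

\begin{proof}
As $b$ and $\sigma$ are bounded, the laws of $X$ form a tight family. The modulus of continuity $\operatorname{osc}(X,2\varepsilon)$ tends to zero in $L^2$, uniformly in the controls.

First omit the projection in (\ref{frozen}). Then $X(\tau_i+\kappa)-x_i$ is a sum of Lebesgue and It\^o integrals with three kinds of integrands, for $\phi=b,\sigma$. The first is $\phi(t,X,\w)$ outside the complete slots, that is, on a set of length at most $\varepsilon$. The second is $\phi(t,X,\w)-\phi(\tau_j,X,\w)$ on slot $j$. It tends to zero in $L^2$ uniformly in the controls, by tightness and continuity. The third is $\phi(\tau_j,X,\w)-\phi(\tau_j,\bar\xi,\w)$, which is bounded by
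\[
 C\max_{L<j'<j}|X(\tau_{j'}+\kappa)-x_{j'}|+C\operatorname{osc}(X,2\varepsilon).
\]
The inequalities of Doob and Gronwall show that $\E\|X-\bar\xi\|_\infty^2\to0$ uniformly in the controls. The same decomposition applies to $l$. Since $\E\max_i|x_i-x_L|^2\le C$, restoring the projection changes the play with probability at most $C\varepsilon^2$. The costs are bounded, so the first claim follows.

In the $\Delta_N$-game, $B$ is still a Brownian motion in the filtration that includes the random draws. Where both arguments are nonnegative, $w(t-\delta_k)=w(t-[\delta_k]_N)$ outside a deterministic set of times of length $o(1)$, by (\ref{res}). For negative arguments we use the continuity of translations in measure. In view of (\ref{round}), the preceding estimate applies with an additional error $o(1)$.
\end{proof}

Next we define three backward recursions, labelled by $\sharp\in\{+,-,0\}$. For $\sharp=\pm$ we use the original slots and $M_N=N$. For $\sharp=0$ we use the rounded slots, $M_N=\kappa_N/\Delta_N$, and only patterns that are constant on the steps $[s_j,s_{j+1})$, where $s_j=j/M_N$.

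Fix a position $(\xi,\omega)$ after slot $i-1$. Let $\Phi(x,w)$ be a function of the current state and of the actions played in slot $i$ up to the rescaled time $s_{j+1}$. For controls $w'=(u,v)$ on $[s_j,s_{j+1})$, put
\[
 Q(u,v)=\E\Big[\int_{s_j}^{s_{j+1}}\hat l(\omega,w')ds+\Phi\Big(x+\int_{s_j}^{s_{j+1}}\hat b(\omega,w')ds+\int_{s_j}^{s_{j+1}}\hat\sigma(\omega,w')d\hat B,\ w\oplus w'\Big)\Big],
\]
where $\oplus$ denotes concatenation. Define
\begin{equation}\label{ops}
 \mathcal T_j^+\Phi(x,w)=\inf_{u\text{ deterministic}}\ \sup_{v\text{ adapted}}Q,\qquad
 \mathcal T_j^-\Phi(x,w)=\sup_{v\text{ deterministic}}\ \inf_{u\text{ adapted}}Q.
\end{equation}
Here a deterministic control is any measurable function of time, and adaptedness refers to the increments of $\hat B$ after $s_j$. Let $\mathcal T^0_j\Phi(x,w)$ be the mixed value of $Q$ over constant actions. Starting from $W_q^{\sharp,N}(\xi,\omega)=h(\bar\xi)$, set
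\begin{equation}\label{rec}
 W_{i-1}^{\sharp,N}(\xi,\omega)=\mathcal T_0^\sharp\cdots\mathcal T_{M_N-1}^\sharp\Phi(x_{i-1},\emptyset),\qquad\Phi(x,w)=W_i^{\sharp,N}\big((\xi,\pr x),(\omega,w)\big).
\end{equation}
Give patterns and controls the $L^1$ distance. By induction, $Q$ is bounded and uniformly continuous in $(\xi,\omega,x,w)$, with a modulus independent of $(u,v)$. The same then holds for all functions in the recursion. Also $Q$ is continuous in constant actions, so its mixed value exists.

\begin{mylem}\label{verify}
Let {\rm(A1)} hold. For every $N$,
\[
 W_L^{-,N}(\omega^\eta)-\gamma(\varepsilon)\le J^-\le J^+\le W_L^{+,N}(\omega^\eta)+\gamma(\varepsilon).
\]
For a resonant sequence, $|J^\pm_{\Delta_N}-W_L^{0,N}(\omega^\eta_N)|\le\gamma(\varepsilon)+o(1)$.
\end{mylem}

\begin{proof}
Fix $\theta>0$. At each step, the variables $(\xi,\omega,x,w)$ range over a separable metric space. By uniform continuity, this space has a countable Borel partition such that, on each cell, a single deterministic $u$ is $\theta$-optimal in $\mathcal T_j^+$. Player I computes the frozen position at the beginning of the step and plays this $u$. Outside the slots he plays a fixed action. By the local property of the It\^o integral, this defines a strategy.

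Conditionally on the past, any control of Player II is an adapted control on the step. Hence the accumulated frozen cost plus the current function of the recursion increases in expectation by at most $\theta$ per step. There are finitely many steps. Letting $\theta\to0$ and using Lemma \ref{freeze} gives the bound on $J^+$. The bound on $J^-$ is symmetric. In the $\Delta_N$-game, each player uses the same construction with mixed actions.
\end{proof}

\section{Existence of the value}

The following proposition is the core of the proof. The number $\varepsilon$ and the skeleton remain fixed.

\begin{mypro}\label{core}
Let {\rm(A1)} hold, and let $L\le i\le q$.

(i) For each $\sharp\in\{+,-,0\}$ there is a continuous function $W_i^\sharp$ on $\mathbf K^{i-L}\times\mathcal Y(\A^i)$ such that $W_i^{\sharp,N}-W_i^\sharp\to0$, uniformly on the domain of $W_i^{\sharp,N}$.

(ii) If the game is an $\mathcal E$-game and $\mathcal E$ satisfies {\rm(I)}, then $W_i^+=W_i^-=W_i^0$, and this function is $\mathcal C_i$-monotone.
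\end{mypro}

\begin{proof}
Both statements are clear for $i=q$. We assume them for some $i>L$ and prove them for $i-1$.

(i) Fix $(\xi,m)\in\mathbf K^{i-1-L}\times\mathcal Y(\A^{i-1})$. Let positions $(\xi_N,\omega_N)$ in the domain of $W^{\sharp,N}_{i-1}$ converge to $(\xi,m)$, possibly along a subsequence. Such positions exist by the chattering lemma.

The operators in (\ref{rec}) are nonexpansive. By the induction hypothesis, we can replace the terminal function in (\ref{rec}) by $W_i^\sharp((\xi,\pr x),(\omega_N,w))$, with an error $o(1)$. Given $\theta>0$, Lemma \ref{cyl} with $\mathcal C=C(\A^i)$ lets us replace it further, with an error at most $\theta$, by
\begin{equation}\label{cylinder}
 g(x,y),\qquad y=\int_0^1\psi\big(s,\omega_N(s),w(s)\big)ds\in\R^D.
\end{equation}
Here $g$ and $\psi=(\psi_1,\dots,\psi_D)$ depend on $\xi$, $W_i^\sharp$ and $\theta$, but not on $m$ or on the chosen sequence.

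Treat the running integral $y$ as an additional state. On functions of $(x,y)$, the operators $\mathcal T_j^\sharp$ satisfy (H1), because the frozen coefficients do not depend on $(x,y)$. Let $(p,p')$ denote the gradient in $(x,y)$ and $P$ the Hessian in $x$. For $a\in\A^{i-1}$ put
\begin{equation}\label{F}
 F^\sharp(s,a,p,p',P)=\val^\sharp\Big[\hat l+\langle p,\hat b\rangle+\tfrac12\tr(P\hat\sigma\hat\sigma^\top)+\langle p',\psi(s,\cdot)\rangle\Big](a).
\end{equation}
Let $F_N^\sharp$ be the same function with $\xi_N$ in place of $\xi$, and with $\kappa_N$ in place of $\kappa$ if $\sharp=0$.

For $\phi\in C_b^3$, It\^o's formula shows that $Q(u,v)-\phi(x,y)$ is the expected integral over the step of the bracket in (\ref{F}), with the derivatives of $\phi$ taken at $(x,y)$. The error is at most $C\|\phi\|_{C^3}M_N^{-3/2}$, uniformly in $(u,v)$. For $\sharp=\pm$, this integral is optimized pointwise in $s$, by measurable selection. For $\sharp=0$, the pattern $\omega_N$ is constant on the step and $\psi$ is Lipschitz in $s$. In all three cases, (H2) holds with $f_N(s,\cdot)=F_N^\sharp(s,\omega_N(s),\cdot)$.

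For fixed $(p,p',P)$, the functions $F_N^\sharp$ converge to the continuous function $F^\sharp$ uniformly in $(s,a)$. Since $\omega_N\to m$, (H3) holds with
\begin{equation}\label{symbol}
 f_m^\sharp(s,p,p',P)=\int F^\sharp(s,a,p,p',P)\,m_s(da).
\end{equation}
By Lemma \ref{comp}, the recursion with terminal function (\ref{cylinder}) converges, and its limit does not depend on the sequence $(\xi_N,\omega_N)$. The starting point may vary with $N$, since the iterates are uniformly Lipschitz. As $\theta$ is arbitrary, $W^{\sharp,N}_{i-1}(\xi_N,\omega_N)$ converges to a number that depends only on $(\xi,m)$. We call it $W^\sharp_{i-1}(\xi,m)$.

To prove continuity, let $(\xi^k,m^k)\to(\xi,m)$. Choose increasing indices $N_k$ and positions within $1/k$ of $(\xi^k,m^k)$ at which $W^{\sharp,N_k}_{i-1}$ is within $1/k$ of $W^\sharp_{i-1}(\xi^k,m^k)$. These positions converge to $(\xi,m)$, so $W^\sharp_{i-1}(\xi^k,m^k)\to W^\sharp_{i-1}(\xi,m)$. Uniform convergence follows, because every sequence of positions has a convergent subsequence.

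(ii) By the induction hypothesis, the three functions $W_i^\sharp$ coincide and are $\mathcal C_i$-monotone. We may therefore apply Lemma \ref{cyl} with $\mathcal C=\mathcal C_i$, and use the same $g$ and $\psi$ for all three recursions. Then $g$ is nondecreasing in $y$, and $\langle p',\psi(s,\cdot)\rangle\in\mathcal C_i$ whenever $p'\ge0$ componentwise. For such $p'$ the bracket in (\ref{F}) belongs to $\mathcal G_i$. Condition (I) gives
\[
 f_m^+=f_m^-=f_m^0\qquad\text{for }p'\ge0.
\]
Lemma \ref{comp}, with $\mathcal I$ the set of $y$-coordinates, shows that the three limits agree. Letting $\theta\to0$ yields $W^+_{i-1}=W^-_{i-1}=W^0_{i-1}$.

Finally let $m\preceq\tilde m$ in the order defined by $\mathcal C_{i-1}$, and let $p'\ge0$. By (\ref{cones}), $F^+(s,\cdot,p,p',P)\in\mathcal C_{i-1}$. So $\chi(s)F^+(s,a,p,p',P)$ is a $\mathcal C_{i-1}$-test function for every Lipschitz $\chi\ge0$. It follows that $f_m^+\le f_{\tilde m}^+$ for almost every $s$. By continuity in $(p,p',P)$, the exceptional set can be chosen independent of these variables. Lemma \ref{comp} now gives $W^+_{i-1}(\xi,m)\le W^+_{i-1}(\xi,\tilde m)+2\theta$, and $\theta$ is arbitrary.
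\end{proof}

We can now state the main result.

\begin{mythm}\label{main}
Let $\U,\V$ be compact metric spaces and let $\mathcal E\subset C(\A^{r+1})$ be nonempty. The following are equivalent.

(i) The family $\mathcal E$ satisfies the iterated Isaacs condition {\rm(I)} on $[0,T]$.

(ii) Every $\mathcal E$-game {\rm(\ref{sdde})--(\ref{cost})} on $[0,T]$, in any dimensions and with any data satisfying {\rm(A1)}, has a value.
\end{mythm}

\begin{proof}
Assume (i). Lemma \ref{verify} and Proposition \ref{core} give $0\le J^+-J^-\le2\gamma(\varepsilon)$ for every $\varepsilon$. This proves (ii).

Conversely, suppose that (I) fails for a skeleton, and let $i$ be the largest index at which it fails. There are $G\in\mathcal G_i$ and $a\in\A^{i-1}$ with
\[
 \rho:=\val^+G(a)-\val^-G(a)>0.
\]
The operators $\val^\pm$ are nonexpansive and positively homogeneous, and commute with constants. After a small perturbation of $G$ and the subtraction of a constant, we may therefore assume that $G$ is the root function of a finite tree with levels $i,\dots,q$. Each node $\nu$ at level $j$ carries a function
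\begin{equation}\label{tree}
 G_\nu=\lambda_\nu H_\nu^{[j]}+\sum_{\nu'\text{ child of }\nu}\pi_{\nu'}\val^+G_{\nu'}\ \in\ \mathcal G_j.
\end{equation}
Here $H_\nu\in\mathcal E$ and $\lambda_\nu\ge0$, with $\lambda_\nu=0$ if $\tau_j$ is not complete. The weights $\pi_{\nu'}$ form a probability vector, and the sum is absent at level $q$. By the choice of $i$, $\val^+G_\nu=\val^-G_\nu$ at every node other than the root.

Put $t_j=\tau_j-\tau_i$. Fix $c>0$ such that $2c$ is smaller than $T-\tau_q$ and than every gap of the skeleton, and let $0<\kappa\le c$. For $j<i$, let $\eta=a_j$ on $[t_j,t_j+\kappa)\cap[-\delta,0)$, and let $\eta$ be constant elsewhere. Let $\nu_i$ be the root. For $j>i$, select a child $\nu_j$ of $\nu_{j-1}$ with the probabilities $\pi$, by splitting the range of $B^1(t_j)-B^1(t_j-c)$ into intervals. Consider the cost
\[
 J^*(u,v)=\E\sum_{j=i}^q\int_{t_j}^{t_j+\kappa}\lambda_{\nu_j}H_{\nu_j}(\w(t))dt.
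\]
Write $a^j(s)=(a,w(t_i+s),\dots,w(t_j+s))$. The increment that selects $\nu_{j+1}$ is independent of $\mathcal F_{t_j+\kappa}$. Hence (\ref{tree}) gives
\begin{equation}\label{tele}
 J^*(u,v)=\int_0^\kappa\E\Big[G(a^i(s))+\sum_{j>i}\big(G_{\nu_j}(a^j(s))-\val^+G_{\nu_j}(a^{j-1}(s))\big)\Big]ds.
\end{equation}

Fix a strategy $\alpha$. On each interval of its partition, $u=\alpha(v)$ is determined by the earlier part of $v$. We can thus construct $v$ interval by interval so that $v(t_j+s)$ is a measurable maximizer of $G_{\nu_j}(a^{j-1}(s),(u(t_j+s),\cdot))$. Then (\ref{tele}) gives $J^*\ge\kappa\val^+G(a)$. Against a strategy $\beta$, Player I replies with minimizers in the same way. Since $\val^+=\val^-$ below the root, he obtains $J^*\le\kappa\val^-G(a)$. The upper and lower values of $J^*$ therefore differ by at least $\kappa\rho$.

It remains to satisfy (A1). Take $n=d=1$, $\varphi=0$, $b=0$, $\sigma=1$, $h=0$ and
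\[
 l(t,x,\w)=\sum_{j\ge i}\ \sum_{\nu\text{ at level }j}\chi_j(t)\,\vartheta_\nu(x)\,\lambda_\nu H_\nu(\w).
\]
Here $\chi_j$ is a continuous $[0,1]$-valued function supported in $(t_j,t_j+\kappa)$, close in $L^1$ to the indicator of that interval. The function $\vartheta_\nu$ is a Lipschitz $[0,1]$-valued function of the increments that select $\nu$. It vanishes unless $\nu_j=\nu$, and $\vartheta_\nu(X)$ is close in $L^1$ to the indicator of this event. At most one term of $l$ is nonzero at each $(t,x)$, so this is an $\mathcal E$-game. We can arrange $|J-J^*|\le\kappa\rho/3$ for all controls, and then the game has no value.
\end{proof}

\begin{Remark}
A nonanticipative strategy in the sense of \cite{EK72,FS89} has a fixed point with every strategy with delay of the opponent. Hence both Elliott--Kalton values lie between $J^-$ and $J^+$, and under {\rm(I)} they coincide with the value found here.
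\end{Remark}

As with the classical Isaacs condition, a particular game may have a value although (I) fails. For the systems in the next theorem, however, the condition is necessary when the dynamics are fixed and only the cost of the path and the initial data vary.

\begin{mythm}\label{fixed}
Let $b$ and $\sigma$ be continuous functions of $\w$ alone, let $l=0$, and suppose that the first equation of {\rm(\ref{sdde})} is $dX^1=dB^1$. Then the game has a value for all $h,\varphi,\eta$ satisfying {\rm(A1)} if and only if the family $\mathcal E=\{\langle p,b\rangle+\frac12\tr(P\sigma\sigma^\top)\}_{p,P}$ satisfies {\rm(I)} on $[0,T]$.
\end{mythm}

\begin{proof}
Sufficiency is contained in Theorem \ref{main}. If (I) fails, take the tree and $\eta$ from the preceding proof, and write $\lambda_\nu H_\nu=\langle p_\nu,b\rangle+\frac12\tr(P_\nu\sigma\sigma^\top)$. The nodes $\nu_j$ are functions of the path of $X^1$. With $Z_j=X(t_j+\kappa)-X(t_j)$, put
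\[
 h^*(X)=\sum_{j=i}^q\Big[\langle p_{\nu_j},Z_j\rangle+\tfrac12\langle P_{\nu_j}Z_j,Z_j\rangle\Big].
\]
Since $\nu_j$ is $\mathcal F_{t_j}$-measurable, It\^o's formula gives $|\E h^*(X)-J^*|\le C\kappa^{3/2}$ for all controls, with $C$ independent of $\kappa$. Fix $\kappa$ so that this is at most $\kappa\rho/6$. Now replace the indicators of the events $\{\nu_j=\nu\}$ by the functions $\vartheta_\nu$, and project each $Z_j$ onto a large ball. The fourth moments of the $Z_j$ are bounded uniformly in the controls. We thus obtain a bounded Lipschitz $h$ with $|\E h(X)-J^*|\le\kappa\rho/3$ for all controls, and the game with this cost has no value.
\end{proof}

Part (i) of Proposition \ref{core} did not use condition (I). It leads to the following result on time discretization.

\begin{mythm}\label{discrete}
(i) Let {\rm(A1)} hold. There is a number $J^0$ such that $J^+_{\Delta_N}\to J^0$ and $J^-_{\Delta_N}\to J^0$ for every resonant sequence. If the Hamiltonians of the game satisfy {\rm(I)}, then $J^0$ is its value.

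(ii) Let $T>\delta$, and let $\Delta_N\to0$ be a sequence that is not resonant. Then there is a game with $\U=\V=\{-1,1\}$, satisfying {\rm(A1)} and {\rm(I)}, such that neither $J^+_{\Delta_N}$ nor $J^-_{\Delta_N}$ converges to its value.
\end{mythm}

\begin{proof}
(i) By Lemma \ref{verify} and Proposition \ref{core}(i), all limit points of $J^\pm_{\Delta_N}$ are within $\gamma(\varepsilon)$ of $W_L^0(\omega^\eta)$. As $\varepsilon$ is arbitrary, both sequences converge to one limit. Two resonant sequences can be interleaved, so this limit does not depend on the sequence. Under (I), the value is also within $\gamma(\varepsilon)$ of $W_L^0(\omega^\eta)$.

(ii) Choose $k$ such that $\theta_N=\operatorname{dist}(\delta_k/\Delta_N,\Z)$ does not tend to zero. Take $b=\sigma=h=0$, $\eta\equiv(1,1)$ and $l=u(t)v(t-\delta_k)$. The recursion (\ref{cones}) preserves sums of functions of a single player's action at a single time, so (I) holds. The strategy $u(t)=-v(t-\delta_k)$ shows that the value is $-T$.

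In the $\Delta_N$-game, let Player II alternate between $1$ and $-1$. On each full step after time $\delta_k$, the average of $v(t-\delta_k)$ has modulus $1-2\theta_N$, while $u$ is constant. Hence
\[
 J^+_{\Delta_N}\ge J^-_{\Delta_N}\ge-T+2\theta_N(T-\delta_k-2\Delta_N),
\]
and the right side does not tend to $-T$.
\end{proof}

\section{Explicit forms of the condition}

To verify (I), it suffices to find convex cones of functions that contain the $\mathcal C_i$ and on which saddle points exist. We use repeatedly that the existence of a saddle point is preserved under uniform limits. Two cases are immediate, for arbitrary delays and horizon.

Case (i). Every $H\in\mathcal E$ is the sum of a function of the actions of Player I and a function of the actions of Player II. Such functions have saddle points, and the recursion (\ref{cones}) preserves this form.

Case (ii). The sets $\U,\V$ are compact convex subsets of Euclidean spaces. Every $H\in\mathcal E$ is jointly convex in the actions of Player I and jointly concave in those of Player II. If $G$ has these two properties, the minimax theorem gives $\val^+G=\val^-G$. The first expression is convex in the earlier actions of Player I, and the second is concave in those of Player II. So the properties are preserved. This case includes $b$ and $\sigma\sigma^\top$ affine in each player's actions, with $l$ convex-concave.

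For a single delay, the condition involves only functions of one pair of actions.

\begin{mypro}\label{one}
Let $r=1$ and $n_T=\lceil T/\delta\rceil$. Let $\mathcal K_0$ be the constants in $C(\A)$, and let $\mathcal K_{j+1}$ be the closed convex cone generated by the functions
\[
 w'\mapsto\min_u\max_v\big[\lambda H((u,v),w')+S(u,v)\big],\qquad\lambda\ge0,\ H\in\mathcal E,\ S\in\mathcal K_j.
\]
Then {\rm(I)} holds if and only if $H(\cdot,w')+S$ has a saddle point for all $H\in\mathcal E$, $w'\in\A$ and $S\in\mathcal K_{n_T-1}$.
\end{mypro}

\begin{proof}
For small $\tau>0$, the set $\{\tau+j\delta:-1\le j\le n_T-1\}$ is a skeleton. Its cone $\mathcal C_i$ is $\mathcal K_{q-i}$, viewed as a set of functions of the last coordinate. Taking $i=2$ proves necessity.

Conversely, the cones $\mathcal K_j$ increase with $j$, and the hypothesis extends to $\lambda H+S$ by scaling and passing to the limit. Any skeleton splits into maximal progressions with step $\delta$. By backward induction, each element of $\mathcal C_i$ is, up to a constant, a uniform limit of sums with one term for each progression that has started by time $\tau_i$. This term is a function of the latest pair of actions on the progression. It belongs to $\mathcal K_j$, where $j$ is the number of points of the progression after $\tau_i$. At stage $i$, only the term for the progression of $\tau_i$ depends on the current actions. For this term $j\le n_T-1$, since $\tau_i>0$. Hence (I) holds.
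\end{proof}

Now let the delays be arbitrary, and write $\w=(u_k,v_k)_{0\le k\le r}$. Let $\mathsf G$ be a graph on these $2(r+1)$ symbols. Let $\mathcal E_{\mathsf G}$ consist of all sums of continuous functions, each of which depends on one symbol or on two adjacent symbols. A game is an $\mathcal E_{\mathsf G}$-game when $l$ and the entries of $b$ and $\sigma\sigma^\top$ have this form at each $(t,x)$.

We unfold $\mathsf G$ in time. The vertices are the symbols $u(t)$ and $v(t)$ for $-\delta<t<T$. Each $t\in(0,T)$ \emph{generates} a copy of the edges of $\mathsf G$, in which $u_k$ and $v_k$ are read as $u(t-\delta_k)$ and $v(t-\delta_k)$. A \emph{future path} is a path from $u(t)$ to $v(t)$, for some $t\in(0,T)$, all of whose inner vertices lie at times later than $t$. A single edge from $u(t)$ to $v(t)$ counts as a future path.

\begin{mythm}\label{graph}
Let each of the compact metric spaces $\U,\V$ have at least two points. Every $\mathcal E_{\mathsf G}$-game on $[0,T]$ has a value if and only if there is no future path.
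\end{mythm}

\begin{proof}
By Theorem \ref{main} it suffices to examine (I). The bookkeeping is that of fill-in under vertex elimination \cite{RTL76}.

Suppose there is no future path, and fix a skeleton. Call a set of vertices at the times $\tau_1,\dots,\tau_i$ \emph{$i$-linked} if any two of its members are joined by a path whose inner vertices are later than $\tau_i$. We claim that each element of $\mathcal C_i$ is a uniform limit of sums of continuous functions, each depending on an $i$-linked set. This is clear for $i=q$.

If the claim holds for $i>L$, it also holds for the elements of $\mathcal G_i$. No $i$-linked set contains both $u(\tau_i)$ and $v(\tau_i)$. Each of the sums is therefore separated in these two variables, and has a saddle point. Minimizing the terms that contain $u(\tau_i)$ produces a function of earlier vertices, any two of which are joined through vertices at times at least $\tau_i$. These vertices form an $(i-1)$-linked set. The same applies to the maximization over $v(\tau_i)$. This proves the claim for $i-1$, and hence (I).

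Conversely, take a future path with the smallest number of edges, from $u(t)$ to $v(t)$. Let $\Sigma$ consist of the times $t_e-\delta_k$, where $0\le k\le r$ and $t_e$ is a time that generates the edge $e$ of the path. After a small translation of the path, $0\notin\Sigma$, so $\Sigma$ is a skeleton in which all $t_e$ are complete.

Choose continuous functions from $\U$ and from $\V$ to $[-1,1]$ that attain both endpoints. For a vertex $z$, let $\chi_z$ be the image of its action. Put $\iota_z=1$ if $z$ belongs to Player I, and $\iota_z=-1$ otherwise. At stage $t_e$, add for the edge $e=\{z,z'\}$ the cost
\[
 \chi_z\chi_{z'}+\iota_z(1-|\chi_z|)+\iota_{z'}(1-|\chi_{z'}|).
\]
Call a function of two variables in $[-1,1]$ a \emph{coupling} if it is $1$-Lipschitz in each variable and equals a constant plus or minus their product on $\{-1,1\}^2$. Each edge starts with a coupling.

Run the backward recursion. When an inner vertex $z$ is eliminated, it appears in two couplings and in the term $2\iota_z(1-|\chi_z|)$. Both of its current neighbors are at earlier times, since a neighbor at the same time would give a shorter future path. By the Lipschitz bounds, the optimum over its action is attained with $\chi_z=\pm1$. Since $|\chi\pm\chi'|=1\pm\chi\chi'$ on $\{-1,1\}^2$, the result is a coupling between the two neighbors. At time $t$ we are left with a coupling between $u(t)$ and $v(t)$, plus $(1-|\chi_{u(t)}|)-(1-|\chi_{v(t)}|)$. Again the optima are attained at $\pm1$, so $\val^+-\val^-=2$. Thus (I) fails.
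\end{proof}

\begin{Remark}\label{four}
Let $r=1$ and $T>\delta$. There is no future path exactly when $\mathsf G$ contains neither $u_0v_0$ nor $u_1v_1$, and neither $u_0$ nor $v_0$ is adjacent to both $u_1$ and $v_1$. Each excluded configuration gives a future path with one or two edges. If all are absent, no edge joins simultaneous vertices and each vertex has at most one earlier neighbor. A future path would then have no latest inner vertex. In particular, the crossed structure $H_1(u(t),v(t-\delta))+H_2(v(t),u(t-\delta))$ always gives a value.
\end{Remark}

\section{Two solvable examples}

\noindent\textbf{Example 1.} Consider the cost (\ref{intro}), with $\U=\V=\{-1,1\}$, $\eta\equiv(1,1)$ and $\delta<T\le2\delta$. The integrand vanishes on $[0,\delta)$. On $[\delta,T]$ Player I already knows the bracket, and his best reply gives the total cost
\[
 -\int_0^{T-\delta}|v(t)-u(t)|dt.
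\]
Against a strategy of Player I, Player II can arrange $v=u$ on $[0,T-\delta]$. Against a strategy of Player II, Player I can arrange $u=-v$ there. Hence
\[
 J^+=0,\qquad J^-=-2(T-\delta).
\]
Fix the actions $(u',v')$ at time $t-\delta$ and the action $u''$ at time $t+\delta$. The analogue of the two-term Hamiltonian of \cite{MS19} is then $u(v'-u')+u''(v-u)$. It is separated in $u$ and $v$, so it always has a saddle point. It misses the gap because it holds $u''$ fixed. In the game, $u''$ reacts to $(u,v)$, and this reaction produces the term $-|v-u|$, which belongs to $\mathcal K_1$.

\vspace{2mm}

\noindent\textbf{Example 2.} Let $r=3$ and $T>2\delta_3$, and let $\U,\V$ each have at least two points. Consider the games satisfying (A1) whose Hamiltonians have the form
\[
 H_1\big(u(t),u(t-\delta_1)\big)+H_2\big(u(t),u(t-\delta_2)\big)+H_3\big(u(t),v(t-\delta_3)\big),
\]
up to terms that depend on a single action. We claim that all these games have a value if and only if
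\[
 \delta_3\notin\Z\delta_1+\Z\delta_2.
\]
The only possible neighbor of $v(t)$ is $u(t+\delta_3)$. A future path must therefore go from $u(t)$ to $u(t+\delta_3)$ by steps $\pm\delta_1$ and $\pm\delta_2$, which forces $\delta_3\in\Z\delta_1+\Z\delta_2$.

Conversely, write $\delta_3$ as a sum of such steps and start at a small $t>0$. Take a negative step whenever one remains and the current time exceeds $t+\delta_2$. Otherwise take a positive step; one remains until the walk ends, because the endpoint exceeds $t+\delta_2$. After its start, this walk stays in $(t,t+2\delta_3]\subset(t,T)$. Together with the last edge to $v(t)$, it contains a future path. The claim follows from Theorem \ref{graph}.

If $\delta_1/\delta_2$ is irrational, the values of $\delta_3$ for which some game has no value form a countable dense subset of $(\delta_2,T/2)$.

\section{Concluding remarks}

For constant control delays, compact action sets and data satisfying (A1), the iterated Isaacs condition decides whether all games with a given family of Hamiltonians have a value. An action at time $t$ has a future cost, as in the maximum condition of Meng and Shi. In a game, this cost includes the later reactions of both players, and it can couple two actions that the dynamics never couple directly.

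Several questions are left open. The proof relies on compactness, so Theorem \ref{discrete} comes with no rate. We obtain nearly optimal strategies, and do not claim that optimal ones exist. Unbounded action sets, and hence most linear-quadratic models, are not covered. Finally, Lemma \ref{rokhlin} uses the polynomial growth of the group generated by constant delays. Several time-varying delays need not have this property, and we do not know the right condition in that case.

\begin{thebibliography}{99}\small

\bibitem{A85} B. Awerbuch, Complexity of network synchronization. {\it J. ACM}, 32, 1985.

\bibitem{B06} G. Barles, A new stability result for viscosity solutions of nonlinear parabolic equations with weak convergence in time. {\it C. R. Math. Acad. Sci. Paris}, 343, 2006.

\bibitem{BS91} G. Barles, P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations. {\it Asymptotic Anal.}, 4, 1991.

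\bibitem{BCR04} R. Buckdahn, P. Cardaliaguet, C. Rainer, Nash equilibrium payoffs for nonzero-sum stochastic differential games. {\it SIAM J. Control Optim.}, 43, 2004.

\bibitem{BL08} R. Buckdahn, J. Li, Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations. {\it SIAM J. Control Optim.}, 47, 2008.

\bibitem{BLQ14} R. Buckdahn, J. Li, M. Quincampoix, Value in mixed strategies for zero-sum stochastic differential games without Isaacs condition. {\it Ann. Probab.}, 42, 2014.

\bibitem{CFMS18} R. Carmona, J.-P. Fouque, S. M. Mousavi, L.-H. Sun, Systemic risk and stochastic games with delay. {\it J. Optim. Theory Appl.}, 179, 2018.

\bibitem{CW10} L. Chen, Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application. {\it Automatica}, 46, 2010.

\bibitem{CY15} L. Chen, Z. Yu, Maximum principle for nonzero-sum stochastic differential game with delays. {\it IEEE Trans. Automat. Control}, 60, 2015.

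\bibitem{CIL92} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations. {\it Bull. Amer. Math. Soc.}, 27, 1992.

\bibitem{EK72} R. J. Elliott, N. J. Kalton, The existence of value in differential games. {\it Mem. Amer. Math. Soc.}, 126, 1972.

\bibitem{FS89} W. H. Fleming, P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games. {\it Indiana Univ. Math. J.}, 38, 1989.

\bibitem{G26} M. Gomoyunov, Minimax solutions of path-dependent Hamilton--Jacobi equations under weakened assumptions with application to differential games. arXiv:2603.16168.

\bibitem{GM} G. Guatteri, F. Masiero, Stochastic maximum principle for equations with delay: going to infinite dimensions to solve the nonconvex case. {\it SIAM J. Control Optim.}

\bibitem{I85} H. Ishii, Hamilton--Jacobi equations with discontinuous Hamiltonians on arbitrary open sets. {\it Bull. Fac. Sci. Engrg. Chuo Univ.}, 28, 1985.

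\bibitem{Li26} F. Li, A global stochastic maximum principle for delayed forward-backward stochastic control systems. arXiv:2601.14138.

\bibitem{MS19} W. Meng, J. Shi, A global maximum principle for the stochastic optimal control problem with delay. arXiv preprint, November 2019.

\bibitem{MSWZ} W. Meng, J. Shi, T. Wang, J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems. arXiv:2302.03339.

\bibitem{M22} J. Moon, State and control path-dependent stochastic zero-sum differential games: viscosity solutions of path-dependent Hamilton--Jacobi--Isaacs equations. {\it Mathematics}, 10, 2022.

\bibitem{N65} L. Nachbin, {\it Topology and Order}. Van Nostrand, Princeton, 1965.

\bibitem{OS00} B. \O ksendal, A. Sulem, A maximum principle for optimal control of stochastic systems with delay, with applications to finance. In {\it Optimal Control and Partial Differential Equations}, IOS Press, Amsterdam, 2000.

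\bibitem{OW87} D. S. Ornstein, B. Weiss, Entropy and isomorphism theorems for actions of amenable groups. {\it J. Analyse Math.}, 48, 1987.

\bibitem{OP78} Yu. S. Osipov, V. G. Pimenov, On the theory of differential games in systems with aftereffect. {\it J. Appl. Math. Mech.}, 42, 1978.

\bibitem{PZ14} T. Pham, J. Zhang, Two person zero-sum game in weak formulation and path dependent Bellman--Isaacs equation. {\it SIAM J. Control Optim.}, 52, 2014.

\bibitem{PTZ20} D. Possama\"i, N. Touzi, J. Zhang, Zero-sum path-dependent stochastic differential games in weak formulation. {\it Ann. Appl. Probab.}, 30, 2020.

\bibitem{RTL76} D. J. Rose, R. E. Tarjan, G. S. Lueker, Algorithmic aspects of vertex elimination on graphs. {\it SIAM J. Comput.}, 5, 1976.

\bibitem{S19} Y. F. Saporito, Stochastic control and differential games with path-dependent influence of controls on dynamics and running cost. {\it SIAM J. Control Optim.}, 57, 2019.

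\bibitem{W72} J. Warga, {\it Optimal Control of Differential and Functional Equations}. Academic Press, New York, 1972.

\bibitem{WZ92} J. Warga, Q. J. Zhu, A proper relaxation of shifted and delayed controls. {\it J. Math. Anal. Appl.}, 169, 1992.

\bibitem{Z17} F. Zhang, The existence of game value for path-dependent stochastic differential game. {\it SIAM J. Control Optim.}, 55, 2017.

\end{thebibliography}
\end{document}
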